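# A SHORT PROOF OF THE ENTROPY CRITERION FOR THE UNIFORM CONVERGENCE OF FREQUENCIES TO PROBABILITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent, identically distributed trials, under the usual measurability assumptions, we prove the theorem of Vapnik and Chervonenkis: frequencies converge to probabilities uniformly over a class of events if and only if the expected logarithm of the number of subsamples induced on a sample of length $l$ is $o(l)$. The simplification is in the necessity half. A single pass through the digits of a random binary word replaces the Sauer–Shelah lemma and the estimates that accompany it. The standard proof of sufficiency is included, together with the rate of convergence.

## § 1. Introduction

The law of large numbers treats one event at a time. Vapnik and Chervonenkis [1, Theorem 3] determined when it holds uniformly over a class $S$ of events. For independent, identically distributed trials, and subject to measurability, this happens exactly when the entropy $M^S(l)$ of the class on samples of length $l$ is $o(l)$. Their full proof appeared in [2].

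Sufficiency now takes a few lines, and necessity is the harder half. The usual argument for it (see [2], [3] and [4, Ch. 6] for versions) has four stages. One proves the Sauer–Shelah lemma. One estimates a sum of binomial coefficients to find a long subsample on which $S$ induces all subsets. One carries this nonlinear estimate over to a random sample, by concentration or convexity. Finally, one shows that such a subsample forces a large deviation. Other routes use Gaussian minoration [5], or the bounds of Barvinok and Samorodnitsky for the size of a subset of the cube. These bounds rest on Harper's isoperimetric theorem [6, Theorem 3.9] or on an induction over the dimension [7].

In this note we estimate the increment $M^S(l)-M^S(l-1)$ instead of the entropy itself. The increment satisfies a linear inequality, which is proved by computing one expectation (§ 4) and can be integrated over the sample as it stands (§ 6). We need no shattered sets, no binomial estimates, no concentration of the entropy, and no proof that $M^S(l)/l$ has a limit. The remaining steps are known, and are proved and credited where they occur. Apart from elementary facts about integrals, only the strong law of large numbers for bounded variables is taken for granted.

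## § 2. The problem

Let $x_1,x_2,\dots$ be independent points of a space $X$ with common distribution $\mu$. Let $S$ be a nonempty class of measurable subsets of $X$, and write $P_A=\mu(A)$. For a finite set $I$ of indices put

$$D(I)=\sup_{A\in S}\Big|\sum_{i\in I}\big(1_A(x_i)-P_A\big)\Big|.$$

The largest deviation of a frequency from its probability, and the largest difference between the frequencies in two half-samples, are

$$\pi^{(l)}=\frac1l\,D(\{1,\dots,l\}),\qquad 
\rho^{(l)}=\frac1l\sup_{A\in S}\Big|\sum_{i=1}^l\big(1_A(x_i)-1_A(x_{l+i})\big)\Big|.$$

Both lie between $0$ and $1$. The question is when $\pi^{(l)}\to0$, in probability or with probability one.

## § 3. Further definitions

An event $A$ writes on the sample the binary word $(1_A(x_1),\dots,1_A(x_l))$. Let $S(x_1,\dots,x_l)\subseteq\{0,1\}^l$ be the set of words written by events of $S$. Its size is the *index* $\Delta^S(x_1,\dots,x_l)$. The *growth function* and the *entropy* are

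$$m^S(l)=\max_{x_1,\dots,x_l}\Delta^S(x_1,\dots,x_l),\qquad M^S(l)=E\ln\Delta^S(x_1,\dots,x_l).$$

The empty sample carries one word, so $M^S(0)=0$. Throughout, $\sigma_1,\sigma_2,\dots$ are independent signs, equal to $\pm1$ with probability $1/2$ each and independent of the sample. Averaging over the signs alone is denoted by $E_\sigma$.

**Measurability assumption.** For every $l$, the quantities $\pi^{(l)}$, $\rho^{(l)}$ and $\Delta^S(x_1,\dots,x_l)$ are measurable functions of the sample.

These are the three quantities treated as random variables in [1], the first and third explicitly and the second tacitly. The assumption holds for every countable class. The following example, due to Durst and Dudley [8], shows that the condition on $\rho^{(l)}$ cannot simply be omitted.

**Example 1.** Assuming the continuum hypothesis, well-order $[0,1]$ so that all proper initial segments are countable. Let $S$ consist of these segments, and let $\mu$ be Lebesgue measure. The index exceeds the number of distinct sample points by one, so it is measurable and at most $l+1$. Nevertheless $\pi^{(l)}\equiv1$.

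## § 4. A property of sets of binary words

All the combinatorics needed is contained in the following statement.

**Theorem 1.** *Let $F\subseteq\{0,1\}^l$ be nonempty, and let $F_i$ be the set of words obtained from those of $F$ by deleting the $i$-th digit. Then*

$$\sum_{i=1}^l\ln\frac{|F|}{|F_i|}\;\le\;(\ln4)\;E_\sigma\max_{y\in F}\sum_{i=1}^l\sigma_iy_i. \tag{1}$$

**Proof.** Call two words of $F$ an *$i$-pair* if they differ in the $i$-th digit only. For each $i$ the $i$-pairs are disjoint, and there are $|F|-|F_i|$ of them.

Draw a word uniformly from $F$, independently of the signs. For $i=1,\dots,l$ in turn, do the following. If the current word belongs to an $i$-pair, set its $i$-th digit to $1$ when $\sigma_i=1$ and to $0$ when $\sigma_i=-1$. Otherwise leave the word alone. Let $Y\in F$ be the final word.

The word entering step $i$ is independent of $\sigma_i$. Hence the step chooses between the two members of a pair by a fair coin, and the word remains uniformly distributed on $F$ at every stage.

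No other step touches the $i$-th digit. Given the word entering step $i$, the mean of $\sigma_iY_i$ is therefore $1/2$ if that word belongs to an $i$-pair, and $0$ if it does not. Thus

$$E\,\sigma_iY_i=\frac12\cdot\frac{2(|F|-|F_i|)}{|F|}=1-\frac{|F_i|}{|F|}.$$

The ratio $u=|F_i|/|F|$ lies in $[1/2,1]$. On this interval the convex function $-\ln u$ lies below its chord $(1-u)\ln4$. So $\ln(|F|/|F_i|)\le(\ln4)\,E\,\sigma_iY_i$. Summing over $i$ and using $Y\in F$, we obtain (1). ∎

The step used here is the familiar heat-bath (Gibbs sampler) update. The total number of pairs divided by $|F|$ is the density of the one-inclusion graph, which Haussler, Littlestone and Warmuth [9] bounded by the Vapnik–Chervonenkis dimension and used in a leave-one-out argument. The left side of (1) appears in [10], where it is bounded by $\ln|F|$. The mean on the right side is the quantity studied in [6]. We have not found inequality (1), or its use below, in the literature.

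The linear form of (1) depends on taking differences. If $F$ consists of the words with at most one digit $1$, the right side of (1) is at most $\ln4$, whereas $\ln|F|=\ln(l+1)$.

## § 5. Estimates of the rate of convergence

**Theorem 2.** *Under the measurability assumption, for all $l\ge1$ and $\varepsilon>0$,*

$$E\pi^{(l)}\le\sqrt{\frac{2\,(M^S(2l)+\ln2)}{l}}, \tag{2}$$

$$P(\pi^{(l)}>\varepsilon)\le2\,m^S(2l)\,e^{-\varepsilon^2l/2}. \tag{3}$$

The proof is the double-sample argument of [1] in its standard modern form, with exponential moments (compare [11, Chs. 2–3]).

**Proof.** Fix $\lambda>0$ and the points $x_1,\dots,x_{2l}$, and put $F=S(x_1,\dots,x_{2l})$. Interchange $x_i$ and $x_{l+i}$ whenever $\sigma_i=-1$. This leaves the index unchanged and turns $l\rho^{(l)}$ into

$$Z=\max_{y\in F}\Big|\sum_{i=1}^l\sigma_i(y_i-y_{l+i})\Big|.$$

Bounding the maximum by a sum and using $\cosh t\le e^{t^2/2}$, we get

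$$E_\sigma e^{\lambda Z}\le\sum_{y\in F}2\prod_{i=1}^l\cosh\big(\lambda(y_i-y_{l+i})\big)\le2\,|F|\,e^{\lambda^2l/2}.$$

The interchanges preserve the distribution of the sample, so

$$E\,\frac{e^{\lambda l\rho^{(l)}}}{\Delta^S(x_1,\dots,x_{2l})}\le2e^{\lambda^2l/2}. \tag{4}$$

Also $\pi^{(l)}\le E(\rho^{(l)}\mid x_1,\dots,x_l)$, since for each $A$ the frequency in the second half-sample has mean $P_A$.

Jensen's inequality for the logarithm, applied to (4), now gives

$$\lambda l\,E\pi^{(l)}\le\lambda l\,E\rho^{(l)}\le M^S(2l)+\ln2+\lambda^2l/2.$$

Taking $\lambda$ equal to the right side of (2) proves (2).

Jensen's inequality for the exponential, together with (4), gives

$$Ee^{\lambda l\pi^{(l)}}\le Ee^{\lambda l\rho^{(l)}}\le2\,m^S(2l)\,e^{\lambda^2l/2}.$$

Markov's inequality with $\lambda=\varepsilon$ proves (3). ∎

Only (2) is needed below. Inequality (3) is recorded because it implies the distribution-free estimate $4m^S(2l)e^{-\varepsilon^2l/16}$ of [1].

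## § 6. The necessary and sufficient condition

**Theorem 3.** *For independent, identically distributed trials, under the measurability assumption, the following are equivalent:*

*(a) $\pi^{(l)}\to0$ with probability one;*

*(b) $\pi^{(l)}\to0$ in probability;*

*(c) $M^S(l)/l\to0$.*

**Proof.** Clearly (a) implies (b).

*(b) implies (c).* Split $\{1,\dots,l\}$ into sets $I_+$ and $I_-$ according to the sign $\sigma_i$. For every $A\in S$,

$$\sum_{i=1}^l\sigma_i1_A(x_i)=\sum_{i=1}^l\sigma_i\big(1_A(x_i)-P_A\big)+P_A\sum_{i=1}^l\sigma_i\le D(I_+)+D(I_-)+\Big|\sum_{i=1}^l\sigma_i\Big|.$$

(This is the usual desymmetrization; compare [5].) Apply Theorem 1 to $F=S(x_1,\dots,x_l)$, bound the maximum by the last expression, and then integrate over the sample. The set $F_i$ consists of the words written on the sample with $x_i$ removed, so $E\ln|F_i|=M^S(l-1)$ for each $i$. Since $E|\sum\sigma_i|\le\sqrt l$, we obtain

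$$l\,\big(M^S(l)-M^S(l-1)\big)\le(\ln4)\,\big(ED(I_+)+ED(I_-)+\sqrt l\,\big). \tag{5}$$

Let $b>\limsup_l E\pi^{(l)}$. For a fixed nonempty $I$ we have $ED(I)=|I|\,E\pi^{(|I|)}$. Hence there is a constant $C$ such that $ED(I)\le b|I|+C$ for all finite $I$. Conditioning on the signs in (5), and using $|I_+|+|I_-|=l$, we find

$$M^S(l)-M^S(l-1)\le(\ln4)\Big(b+\frac{2C}{l}+\frac1{\sqrt l}\Big).$$

Now $M^S(l)/l$ is the average of the first $l$ increments. Letting $l\to\infty$ and then decreasing $b$, we conclude that

$$\limsup_{l\to\infty}\frac{M^S(l)}{l}\le(\ln4)\,\limsup_{l\to\infty}E\pi^{(l)}. \tag{6}$$

Under (b) the right side is zero, because $0\le\pi^{(l)}\le1$.

*(c) implies (a).* We use the subadditivity of $D$, as did Steele [3]. Fix $k$ and cut the indices into consecutive blocks $B_1,B_2,\dots$ of length $k$. By the triangle inequality,

$$l\pi^{(l)}\le D(B_1)+\dots+D(B_{\lfloor l/k\rfloor})+k.$$

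The variables $D(B_j)$ are bounded, independent and identically distributed, with mean $kE\pi^{(k)}$. By the strong law of large numbers, with probability one,

$$\limsup_{l\to\infty}\pi^{(l)}\le E\pi^{(k)}\quad\text{for every }k.$$

Under (c), the right side tends to zero as $k\to\infty$, by (2). ∎

If $m^S(l)\le l^n$ for all large $l$, then $M^S(l)\le n\ln l$ for those $l$, and (c) holds whatever the distribution. Thus the sufficient condition of [1, Theorem 2] follows as well. The dichotomy for the growth function [1, Theorem 1] is a separate statement, which is neither used nor reproved here.

Inequality (6) was derived without assuming (b), and its constant cannot be improved.

**Example 2.** Let $\mu$ be Lebesgue measure on $[0,1]$, and let $S$ be the countable class of finite unions of intervals with rational endpoints that have measure $1/2$. Every word is written on any sample of distinct points. Hence $M^S(l)=l\ln2$ and $\pi^{(l)}=1/2$, and both sides of (6) equal $\ln2$.
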